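# A Primal Proof of Mangasarian's Theorem on Solving Linear Complementarity Problems by One Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $MZ_1=Z_2$, where $Z_1$ and $Z_2$ are square matrices with nonpositive off-diagonal elements, and let $r^TZ_1+s^TZ_2>0$ for some nonnegative $r$ and $s$. Mangasarian proved that a feasible linear complementarity problem with such a matrix $M$ is solved by minimizing $(r+M^Ts)^Tz$ over its feasible set. We prove this from one observation: if complementarity fails in the $i$th component, then subtracting a small multiple of the $i$th column of $Z_1$ preserves feasibility and lowers the cost. The proof uses no duality, no least elements and no matrix inverses.

---

Given a real $n\times n$ matrix $M$ and a vector $q$ in $R^n$, the linear complementarity problem asks for a $z$ in $R^n$ with

$$Mz+q\ge 0,\qquad z\ge 0,\qquad z^T(Mz+q)=0. \tag{1}$$

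Vector inequalities, including strict ones, hold componentwise. A Z-matrix is a real square matrix none of whose off-diagonal elements is positive. Mangasarian [5, Theorem 1] found a class of matrices, now called hidden Z-matrices [8], for which a feasible problem (1) can be replaced by the linear program

$$\text{minimize } p^Tz\quad\text{subject to}\quad Mz+q\ge 0,\ z\ge 0 \tag{2}$$

with a suitable $p$. The class contains all Z-matrices and the inverses of all nonsingular Z-matrices.

The earlier proofs known to us are of two kinds. The original one [5] shows that each dual feasible point of (2) has a positivity property, and then invokes the duality theorem and complementary slackness. The shortest version of it that we know is given by Klaus [4, Proposition 4.1], for an extension to block matrices due to Mohan and Neogy [7]. The second kind is due to Cottle and Pang [1]; see also [2, Section 3.11]. It shows that the matrix $Z_1$ in (3) below is nonsingular and that the feasible set has a least element in the coordinates $Z_1^{-1}z$. That element is then shown to solve both (1) and (2).

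Our proof takes one idea from the least-element theory [9,1,2]: a least element is complementary because otherwise one of its coordinates could be lowered. What we add is that this step can be made at any minimizer of (2), in the original coordinates, so that the rest of that theory is unnecessary. We have not seen the proof in this form. The same step gives a converse (Remark 3) and a later extension due to Mangasarian (Theorem 2). The principal result is the following.

**THEOREM 1** (Mangasarian [5]): *Suppose that some $z\ge0$ satisfies $Mz+q\ge 0$, and that there are $n\times n$ Z-matrices $Z_1,Z_2$ and vectors $r,s$ in $R^n$ with*

$$MZ_1=Z_2, \tag{3}$$

$$r^TZ_1+s^TZ_2>0,\qquad (r,s)\ge 0. \tag{4}$$

*Then the linear program (2) with*

$$p=r+M^Ts \tag{5}$$

*has a solution, and each of its solutions solves (1).*

The only fact about linear programs that we need is that a nonnegative cost attains its minimum. This is standard (see [3]) and has nothing to do with Z-matrices. We include the usual argument so that the proof rests on no citation.

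**LEMMA 1:** *If $P=\{x\in R^m \mid Ax=h,\ x\ge 0\}$ is nonempty and $g\ge 0$, then $g^Tx$ attains its minimum on $P$.*

**Proof:** Use induction on $m$. There is nothing to prove if $P$ is a single point, as it is when $m=0$. Otherwise let $d\neq0$ be the difference of two points of $P$, so that $Ad=0$. Choose its sign so that $g^Td\le 0$ and $d$ has a negative component. This is possible because $g^Td<0$ forces a negative component, while if $g^Td=0$ the sign is free. From any point of $P$ we can then move along $d$, without leaving $P$ or raising the cost, until we reach one of the sets $\{x\in P\mid x_j=0\}$. By induction each of these sets that is nonempty has a minimizer, and the cheapest of these minimizers is a minimizer on $P$. $\square$

**Proof of Theorem 1:** Write $w=Mz+q$. By (5), $p^Tz$ differs by a constant from $r^Tz+s^Tw$, so (2) has a solution by Lemma 1 with $x=(z,w)$ and $g=(r,s)$.

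Let $z$ be any solution of (2), and suppose that $z_i>0$ and $w_i>0$ for some $i$. Let $a$ and $b$ be the $i$th columns of $Z_1$ and $Z_2$. Since $Ma=b$ by (3), replacing $z$ by $z-ta$ replaces $w$ by $w-tb$. For small $t>0$ both vectors remain nonnegative: their $i$th components were positive, and their other components do not decrease, because $a_j\le0$ and $b_j\le 0$ for $j\ne i$. But the cost falls by

$$t\,p^Ta=t\,(r^Ta+s^Tb),$$

which is positive by (4). This contradicts the optimality of $z$. Hence $z_iw_i=0$ for every $i$, and $z$ solves (1). $\square$

**Remark 1:** The dual proof can also be written briefly, so we say exactly what has been saved. If $y\ge0$ and $u=p-M^Ty\ge 0$, then $u^TZ_1+y^TZ_2=p^TZ_1>0$, which forces $u+y>0$. To conclude from this, one needs a primal solution $z$ and also a dual feasible $y$ with $u^Tz+y^Tw=0$. The existence of such a $y$ is the duality theorem, which carries the content of Farkas' lemma. The proof above needs only the primal solution, and applies the sign conditions directly to it. Compared with the least-element proof, it omits the nonsingularity of $Z_1$, the construction of the least element, and the verification that this element solves (2).

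**Remark 2:** If $M$ is a Z-matrix, take $Z_1=I$, $Z_2=M$, $r>0$ and $s=0$. The step then lowers $z_i$ and fixes the rest of $z$. If $M^{-1}$ exists and is a Z-matrix, take $Z_1=M^{-1}$, $Z_2=I$, $r=0$ and $s>0$. The step then lowers $w_i$ and fixes the rest of $w$. In general, (3) and (4) provide, for each $i$, a cost-reducing direction that can lower no component of $(z,w)$ except $z_i$ and $w_i$.

**Remark 3:** Such directions must exist if one cost vector is to serve for all $q$. Let $p=r+M^Ts$ with $(r,s)\ge0$, and suppose that for every $q$ each solution of (2) solves (1). Fix $i$, let $e_i$ be the $i$th unit vector, and take $q=e_i-Me_i$. The point $z=e_i$ has $w=e_i$, so it is feasible but not complementary. It is therefore not optimal, and some feasible $z'$ has $p^Tz'<p^Te_i$. The vectors

$$a=e_i-z',\qquad b=Ma=e_i-(Mz'+q)$$

are nonpositive outside the $i$th component, and $r^Ta+s^Tb=p^Ta>0$. Taking them as $i$th columns, for $i=1,\dots,n$, gives Z-matrices $Z_1,Z_2$ satisfying (3) and (4). Related converses, stated in terms of the dual program and obtained from Motzkin's theorem of the alternative, are in [5, Remark 1] and [4, Theorem 3.12].

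Finally, a slight change in the step proves the sufficient condition of [6], in which (3) is allowed to involve $q$.

**THEOREM 2** (Mangasarian [6]): *Theorem 1 remains true if (3) is replaced by*

$$MZ_1=Z_2+qc^T\quad\text{for some } c\ge 0 \text{ in } R^n. \tag{6}$$

**Proof:** A solution of (2) exists as before. Let $z$ be any solution, suppose that $z_i>0$ and $w_i>0$, and let $a,b$ be the $i$th columns of $Z_1,Z_2$. By (6), $Ma=b+c_iq$. Hence

$$z'=(1-tc_i)z-ta\quad\text{has}\quad Mz'+q=(1-tc_i)w-tb.$$

For small $t>0$ the $i$th components of both vectors are positive. The other components are nonnegative, because $1-tc_i\ge0$ and $a_j,b_j\le0$ for $j\neq i$. So $z'$ is feasible, and

$$p^Tz-p^Tz'=t\,(r^Ta+s^Tb)+t\,c_i\,(r^Tz+s^Tw).$$

The first term on the right is positive by (4) and the second is nonnegative, which contradicts the optimality of $z$. $\square$
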